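\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\cA{\mathcal A}\def\cK{\mathcal K}\def\cN{\mathcal N}\def\cP{\mathcal P}
\def\cS{\mathcal S}\def\cT{\mathcal T}\def\cW{\mathcal W}
\def\bn{\mathbf n}\def\bs{\mathbf s}\def\one{\mathbf 1}
\def\bpsi{\boldsymbol\psi}\def\E{\mathbb E}\def\bbR{\mathbb R}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Bin}{Bin}\DeclareMathOperator{\Ber}{Ber}

\title{Efficient Causal Network Meta-Analysis:\\ Trials of Any Size and a Sharp Threshold for Uniform Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

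\begin{document}
\maketitle

\begin{abstract}
A causal network meta-analysis estimates the risk of each treatment in the average population of the available trials. Boughdiri, Andrade, Berenfeld and Josse (2026) use arm-level averages for this purpose. They give a central limit theorem when both the number $K$ of trials and the expected size of each trial tend to infinity.

We construct an exactly unbiased estimator from the same aggregate counts. When the design of the trials is ignorable, it is asymptotically normal whatever the trial sizes, and asymptotically at least as precise as arm-level averaging. We determine the local minimax covariance and show that the estimator attains it for every network, every limiting distribution of trial sizes and every between-study law. No trial needs to contain all the treatments, and no smoothness is assumed. The gain over arm-level averaging can be arbitrarily large.

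We then ask when efficiency holds uniformly over all between-study laws. For trials with at most $r\ge2$ arms of about $m$ patients each, it can be guaranteed if and only if $m=o(K^{2/r})$.
\end{abstract}

\section{Introduction}

\paragraph{Motivations.} Network meta-analysis (NMA) pools randomized trials that compare different subsets of a list of treatments. \citet{BABJ} gave it a causal formulation in which populations and response functions both vary across trials. Their estimator averages the observed risks of a treatment over the trials that include it. Their main result, Proposition~6, states that this estimator is asymptotically normal when the trials are numerous and all of them are large.

That result leaves two questions open. The first concerns small trials and trials of very different sizes. The second concerns precision. If a trial has a high risk in its control arm, its active arm probably has a high risk too. Other trials with the same control can reveal this and correct for it, but an arm-level average ignores them. We ask how much information the aggregate counts contain, and when all of it can be recovered.

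\paragraph{Contributions and organization of the paper.} Section~\ref{sec:rem} recalls the model and the known result. Section~\ref{sec:fixed} introduces our estimator. Our first contribution is a normal approximation that holds uniformly over trial sizes and between-study laws (Proposition~\ref{p:valid}). The second is the exact local minimax covariance, which the estimator attains at every law (Proposition~\ref{p:eff}). For large trials this gives the central limit theorem of \citet{BABJ} with the smallest possible covariance (Corollary~\ref{c:large}).

These results assume that the whole design of a trial is ignorable, whereas \citet{BABJ} state ignorability one arm at a time. Proposition~\ref{p:arm} treats their weaker assumption. Their theorem then needs a slightly stronger condition on trial sizes, under which a safeguarded version of our estimator is still at least as precise as theirs.

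Our third contribution, in Section~\ref{sec:unif}, is the sharp threshold $m=o(K^{2/r})$ for uniform efficiency (Proposition~\ref{p:unif}). Section~\ref{sec:ex} gives examples. All proofs are in the appendix.

\paragraph{Related works.} Parametric arm-based models exploit correlations between arms \citep{White}, and \citet{ZD} prove central limit theorems for random-effects NMA without normality. \citet{Schnitzer} develop a causal NMA that adjusts for trial-level covariates. None of these gives the efficiency bound for counts with an unrestricted between-study law.

If the true risks of each trial were observed, our problem would be one of non-monotone missing data \citep{RRZ,GCR}. The closest work is that of \citet{Berrett}. He expresses the efficient variance as a quadratic minimization, and attains it given a sample of complete records, a density, and H\"older conditions on conditional laws. Our large-trial formula \eqref{eq:large} is the counterpart of his. \citet{Xu} give closed-form approximations to the efficient estimator, also with complete records. In NMA there is usually no complete record, and the risks are seen through binomial noise whose level varies across trials. For mixtures with a common kernel, efficiency was studied by \citet{TL}. For binomial mixtures, \citet{Vinayak} and \citet{LK} obtain rates for the mixing law and its density.

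Our lower bounds use the convex duality for linear functionals developed by \citet{JN} and \citet{PW}, following \citet{DL}. These works determine the minimax risk over a known convex class up to a constant factor. Here we need the exact constant, and one estimator for all neighborhoods. The distinction between pointwise and uniform guarantees, and the use of randomly labelled cells to separate them, go back to \citet{RR}. To our knowledge, the efficiency result for arbitrary trial sizes and the threshold are new.

\section{Reminders on causal network meta-analysis}\label{sec:rem}

\subsection{The hierarchical model}

Let $\cA=\{0,\dots,N\}$ be a fixed set of treatments. Trial $k\in[K]$ has a covariate distribution $P_k$, a response function $\mu_k$ and a vector $e_k$ of assignment probabilities. The triples $(P_k,\mu_k,e_k)$ are i.i.d.\ with law $\Pi$. Each of $n$ patients independently joins a trial according to a fixed distribution, whose smallest probability is $\eta_K$. A patient of trial $k$ has covariates $X\sim P_k$, receives treatment $a$ with probability $e_k^a$, and has a binary outcome with mean $\mu_k(a,X)$. The trial reports the size $n_k^a$ of each arm and its number of events $Y_k^a$. We write
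\[
\cA_k=\{a:n_k^a>0\},\qquad \cK^a=\{k:n_k^a>0\},\qquad S_k=\{a:e_k^a>0\}.
\]
We also set $\pi_S=\Pi(S_k=S)$, $\cS=\{S:\pi_S>0\}$ and $p_a=\Pi(a\in S_k)$.

The true risks of trial $k$ are $\psi_k^a=\E_{P_k}[\mu_k(a,X)]$. We call the law $G$ of $\bpsi_k=(\psi_k^a)_{a\in\cA}$ the \emph{between-study law}. Every law on $[0,1]^\cA$ can occur, since $\mu_k$ may be constant in the covariates. The target is the mean $\bpsi^*=\E_G[\bpsi]$.

\begin{ass}[Positivity]\label{a:pos}
There is $\varepsilon>0$ such that, for all $a$, $p_a>0$ and $\Pi(0<e^a<\varepsilon)=0$.
\end{ass}
\begin{ass}[Arm-wise ignorability]\label{a:arm}
For each $a$, the event $\{e^a>0\}$ is independent of $(P,\mu)$.
\end{ass}

\begin{rem}
These are Assumptions 11 and 12 of \citet{BABJ}, except that the latter also asks that $P$ and $\mu$ be independent. We do not need this. Let $P^*=\E_\Pi[P]$, and let $\mu^*(a,\cdot)$ be the density of the measure $\E_\Pi[\mu(a,x)P(dx)]$ with respect to $P^*$. Then $\psi^{*a}=\E_{P^*}[\mu^*(a,X)]$, so the target is causal in their sense.
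\end{rem}

\subsection{The arm-level estimator}

Let $\hat\psi^a=|\cK^a|^{-1}\sum_{k\in\cK^a}Y_k^a/n_k^a$. Proposition~6 of \citet{BABJ} states that, as $K\to\infty$ and $n\eta_K\to\infty$,
\begin{equation}\label{eq:old}
\sqrt K(\hat\bpsi-\bpsi^*)\to\cN(0,\Sigma),\qquad
c^\top\Sigma c=\E\Big[\Big(\sum_{a\in S_k}\frac{c_a}{p_a}(\psi_k^a-\psi^{*a})\Big)^2\Big],
\end{equation}
and that the empirical counterpart $\hat\Sigma$ of $\Sigma$ is consistent.

\paragraph{Statistical limitations.} The regime $n\eta_K\to\infty$ makes sampling noise within trials negligible, so it does not tell us how to combine small and large trials. Moreover, \eqref{eq:old} describes one estimator and gives no lower bound for the others.

\section{Efficient causal NMA at every between-study law}\label{sec:fixed}

\subsection{A framework for trials of any size}

\begin{ass}[Ignorable design]\label{a:ign}
Under $\Pi$, $e$ is independent of $(P,\mu)$.
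\end{ass}

This is the joint form of missingness completely at random, and it holds in the simulations of \citet{BABJ}. Conditionally on the \emph{design} $(\bn_k)_{k\in[K]}$, where $\bn_k=(n_k^a)_a$, it gives
\begin{equation}\label{eq:model}
\bpsi_k\overset{\rm iid}\sim G,\qquad Y_k^a\mid\bpsi_k\sim\Bin(n_k^a,\psi_k^a)\quad\text{independently}.
\end{equation}
Except in Section~\ref{sec:large}, we work in model \eqref{eq:model} with a deterministic design that may change with $K$. The constants $r\ge1$ and $p>0$ below are fixed.

\begin{ass}[Coverage]\label{a:cov}
$|\cA_k|\le r$ for all $k$, and $|\cK^a|\ge pK$ for all $a$.
\end{ass}

For a size vector $\bs$, let $Q_\bs G$ be the law of the counts $Y$ of a trial of size $\bs$. For a function $g$ of these counts, set
\[
B_\bs g(x)=\E[g(Y)\mid\bpsi=x].
\]
The map $B_\bs$ is a bijection onto the space $\cP_\bs$ of polynomials of degree at most $s^a$ in each variable $x^a$. We denote its inverse by $U_\bs$, so that $U_\bs q$ is the unbiased estimator of $q(\bpsi)$.

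An arm can be \emph{thinned} to a smaller size by drawing patients without replacement. This uses only the counts and preserves \eqref{eq:model}. By the Rao--Blackwell theorem, the variance and the supremum norm of $U_\bs q$ are non-increasing in $\bs$.

\subsection{The estimator}

We assign a polynomial to each trial, in such a way that these polynomials average to the identity map. A small pilot sample, in the manner of \citet{Bickel}, is used to choose them. Fix integers $L=L_K$ and put
\begin{equation}\label{eq:tune}
\gamma=\Big(\frac{L^{r/2}}K\Big)^{1/(2r+3)},\qquad\lambda=\frac1{\sqrt{\log(1/\gamma)}},\qquad\text{where }L\to\infty\text{ and }\frac{L^{r/2}}K\to0.
\end{equation}
We always take $K$ large enough that $\gamma\le1/2$.

\begin{enumerate}
\item \emph{Thinning.} Thin each nonempty arm to the largest size $s_k^a\le n_k^a\wedge L$ of the form $\lceil(1+\gamma)^i\rceil$, $i\ge0$. Then $s_k^a\ge(n_k^a\wedge L)/(1+\gamma)$. Let $\bs_k$ and $Z_k$ be the new sizes and counts.
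\item \emph{Pilot.} Among the $K_\bs$ trials with $\bs_k=\bs$, set aside the first $\lfloor\gamma K_\bs\rfloor$. Let $\hat Q_\bs$ be the histogram of their counts, uniform within each bin, or any law if none is set aside. The bins are products over the arms of level sets of $z\mapsto\lfloor(\sqrt z-\sqrt{s^a-z})/\gamma\rfloor$. Let $I$ be the set of all remaining trials.
\item \emph{Optimization.} For a family $g=(g_k)_{k\in I}$ of functions of the thinned counts, let $\|g\|$ be the largest absolute value of an entry, and let $\hat V(g)=K^{-1}\sum_{k\in I}\Var_{\hat Q_{\bs_k}}(g_k)$. Among $\bbR^\cA$-valued families, let $\hat g$ minimize
\begin{equation}\label{eq:prog}
\operatorname{tr}\hat V(g)+\lambda\log\|g\|\quad\text{subject to}\quad\frac1K\sum_{k\in I}B_{\bs_k}g_k(x)=x\ \text{ for all }x.
\end{equation}
\item \emph{Output.} Set $\tilde\bpsi=K^{-1}\sum_{k\in I}\hat g_k(Z_k)$ and $\tilde\Sigma=\hat V(\hat g)+\sqrt\gamma\,\mathrm{Id}$.
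\end{enumerate}
For each bound on $\|g\|$, minimizing the first term of \eqref{eq:prog} is a convex quadratic program. The logarithmic penalty ensures that one solution is nearly optimal for all contrasts at once.

\begin{prp}\label{p:valid}
In model \eqref{eq:model}, under Assumption~\ref{a:cov}, $\E[\tilde\bpsi]=\bpsi^*$. As $K\to\infty$, the following hold uniformly over all such designs and all laws $G$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item $K\Var(\tilde\bpsi)\preceq K\Var(\hat\bpsi)+o(1)\,\mathrm{Id}$.
\item $\E\,\phi(\sqrt K(\tilde\bpsi-\bpsi^*))-\E\,\phi(\tilde\Sigma^{1/2}\xi)\to0$ for each bounded Lipschitz function $\phi$, where $\xi$ is an independent standard normal vector.
\item For every $c\in\bbR^\cA$, the interval $c^\top\tilde\bpsi\pm z_{1-\alpha/2}(c^\top\tilde\Sigma c/K)^{1/2}$ contains $c^\top\bpsi^*$ with probability at least $1-\alpha-o(1)$.
\end{enumerate}
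\end{prp}

The proof is in Appendix~\ref{app:valid}.

\subsection{Efficiency with trials of any size}

We say that the design \emph{converges} if, for each integer $\ell\ge1$, the empirical distribution of the capped sizes $\bn_k\wedge\ell$ has a limit $\nu_\ell$. This allows bounded sizes, diverging sizes and any mixture of the two. Every sequence of designs has a convergent subsequence. Define
\begin{equation}\label{eq:bound}
c^\top\Sigma_\ell\,c=\min\Big\{\sum_\bs\nu_\ell(\bs)\Var_G(U_\bs q_\bs):\ q_\bs\in\cP_\bs,\ \sum_\bs\nu_\ell(\bs)q_\bs(x)=c^\top x\Big\}.
\end{equation}
This is a finite least-squares problem, so its value is a quadratic form in $c$. A solution at level $\ell$ can be reused at level $\ell+1$ with no larger variance. Hence $\Sigma_\ell$ decreases to a limit, which we denote by $\Sigma^*$.

For a fixed vector $c$ and a set $\mathcal G$ of laws, define the minimax risk
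\[
R_K(\mathcal G)=\inf_T\sup_{G'\in\mathcal G}K\,\E_{G'}\big[(T-c^\top\bpsi^*(G'))^2\big],
\]
where $T$ ranges over all estimators, possibly biased or randomized. Let $\cW_\delta(G)$ be the ball of radius $\delta$ around $G$ in the Wasserstein distance $W_1$.

\begin{prp}\label{p:eff}
In model \eqref{eq:model}, suppose that the design satisfies Assumption~\ref{a:cov} and converges. For every $G$, every $c$ and every $\delta>0$,
\[
\liminf_{K\to\infty}R_K(\cW_\delta(G))\ \ge\ c^\top\Sigma^*c\ =\ \lim_{\delta'\to0}\limsup_{K\to\infty}\sup_{G'\in\cW_{\delta'}(G)}K\Var_{G'}(c^\top\tilde\bpsi).
\]
Moreover, $c^\top\tilde\Sigma c\le c^\top\Sigma^*c+o_P(1)$ under $G$.
\end{prp}

Thus $\tilde\bpsi$ is locally asymptotically minimax, in the sense of \citet{Hajek}, for all contrasts and at all laws, including discrete and singular ones. The proof is in Appendix~\ref{app:eff}.

\subsection{Efficiency with large trials}\label{sec:large}

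We return to the hierarchical model and to the regime of \eqref{eq:old}, with $r=\max_{S\in\cS}|S|$. For $S\subset\cA$, we write $x^S=(x^a)_{a\in S}$ and let $\one_S$ be the indicator vector of $S$.

\begin{cor}\label{c:large}
Under Assumptions~\ref{a:pos} and \ref{a:ign}, as $K\to\infty$ and $n\eta_K\to\infty$, we have $\sqrt K(\tilde\bpsi-\bpsi^*)\to\cN(0,\Sigma^*)$ and $\tilde\Sigma\to\Sigma^*$ in probability. Here $\Sigma^*\preceq\Sigma$, and
\begin{equation}\label{eq:large}
c^\top\Sigma^*c=\inf\Big\{\sum_{S\in\cS}\pi_S\Var_G(q_S(\bpsi)):\ q_S\text{ a polynomial in }x^S,\ \sum_{S\in\cS}\pi_Sq_S(x)=c^\top x\Big\}.
\end{equation}
A feasible family attains the infimum if and only if $\E[q_S(\bpsi)-q_{S'}(\bpsi)\mid\bpsi^{S\cap S'}]$ is constant for all $S,S'\in\cS$. In particular, $\hat\psi^a$ is efficient if and only if $\E[\psi^a\mid\bpsi^{S\cap S'}]$ is constant whenever $a\in S\setminus S'$.
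\end{cor}

In a star network, for instance, the arm-level average of an active treatment is inefficient as soon as its risk is correlated with the control risk. Intervals for risk ratios and odds ratios follow from the delta method.

\paragraph{Link with arm-wise ignorability.} Under Assumption~\ref{a:arm} alone, trials with different treatment sets need not agree on the treatments they share. We therefore add a check. Let $s$ be the size to which an arm of $L$ patients is thinned. The \emph{safeguarded estimator} reports $(\tilde\bpsi,\tilde\Sigma)$ if both conditions below hold, and $(\hat\bpsi,\hat\Sigma)$ otherwise.
\begin{itemize}[noitemsep]
\item Every nonempty arm has at least $L$ patients.
\item For any two observed treatment sets $S,S'$ and any monomial $q\in\cP_{s\one_{S\cap S'}}$, the averages of $U_{\bs_k}q(Z_k)$ over $\{k:\cA_k=S\}$ and over $\{k:\cA_k=S'\}$ differ by at most $K^{-1/4}$.
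\end{itemize}

\begin{prp}\label{p:arm}
Suppose only that Assumptions~\ref{a:pos} and \ref{a:arm} hold.
\begin{enumerate}[label=(\roman*),noitemsep]
\item The condition $n\eta_K\to\infty$ is not sufficient for \eqref{eq:old}, even if $P$ and $\mu$ are independent.
\item If $n\eta_K/\log K\to\infty$, then \eqref{eq:old} holds. If also $L\le\varepsilon n\eta_K/2$, the safeguarded estimator satisfies the same limit theorem with a covariance $\Sigma^\dagger\preceq\Sigma$, which it estimates consistently.
\item In (ii), $\Sigma^\dagger$ is given by \eqref{eq:large} whenever $S_k$ is independent of $\bpsi_k$. This independence is automatic if the vectors $(1,\one_S)$, $S\in\cS$, are linearly independent, as in any tree of two-arm trials.
\end{enumerate}
\end{prp}

These two results are proved in Appendices~\ref{app:large} and \ref{app:arm}.

\section{Efficient causal NMA uniformly over between-study laws}\label{sec:unif}

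In Proposition~\ref{p:eff}, the number of trials needed to approach the bound may depend on the unknown $G$. We now ask when this dependence can be removed.

We say that a sequence of designs has \emph{scale} $m=m_K$ if no arm has more than $m$ patients and there is a constant $\kappa$ with the following property. For every $S$, at least a fraction $1/\kappa$ of the trials with $\cA_k=S$ have at least $m/\kappa$ patients in each of their arms. The other trials may be arbitrarily small. Let
\[
\cT_\delta(G)=\{G':\TV(Q_{m\one_\cA}G',Q_{m\one_\cA}G)\le\delta\}.
\]
These are the laws that a single trial can hardly tell from $G$, even if it gives every treatment to $m$ patients. An estimator $T_K$ of $c^\top\bpsi^*$ is \emph{uniformly efficient} if, for every $\delta>0$,
\[
\limsup_{K\to\infty}\ \sup_G\Big\{K\,\E_G\big[(T_K-c^\top\bpsi^*)^2\big]-R_K(\cT_\delta(G))\Big\}\le0.
\]
In words, it does as well as an analyst who is told which neighborhood contains the truth. The supremum is over all laws on $[0,1]^\cA$.

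\begin{prp}\label{p:unif}
Consider model \eqref{eq:model} with $r\ge2$, and let $m=m_K$ be any sequence of positive integers.
\begin{enumerate}[label=(\roman*),noitemsep]
\item Suppose that $m^{r/2}/K\to0$, and take $L\ge m$ in \eqref{eq:tune}. For every sequence of designs of scale $m$ satisfying Assumption~\ref{a:cov}, and every $c$, the estimator $c^\top\tilde\bpsi$ is uniformly efficient.
\item Suppose that $m^{r/2}/K\not\to0$. There is a sequence of designs of scale $m$ on $r+1$ treatments, satisfying Assumption~\ref{a:cov} with $p=1/256$, for which no estimator of $\psi^{*0}$ is uniformly efficient.
\end{enumerate}
\end{prp}

For two-arm trials, the threshold is $m=o(K)$. The proof is in Appendices~\ref{app:pos} and \ref{app:neg}.

\begin{rem}
A trial locates each of its risks to within about $m^{-1/2}$, so it distinguishes about $m^{r/2}$ cells. Binomial noise hides any finer structure of $G$, which is why no smoothness is needed. The threshold says that the trials must outnumber the cells. Above it, Propositions~\ref{p:valid} and \ref{p:eff} still hold, but the informed analyst can exploit patterns that $K$ trials are too few to learn.
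\end{rem}

\section{Worked examples}\label{sec:ex}

\paragraph{The treatment network.} Consider large two-arm trials. Suppose that all risks have variance $\sigma^2>0$ and that $\E[\psi^b-\psi^{*b}\mid\psi^a]=\varrho(\psi^a-\psi^{*a})$ for $a\ne b$, with $0<\varrho<1$. Let $W_{ab}=\pi_{\{a,b\}}$ be the weighted adjacency matrix of the network, and $D=\operatorname{diag}(p_a)$. Then
\[
\Sigma^*=\sigma^2(1-\varrho^2)(D-\varrho W)^{-1}.
\]
Indeed, let $w$ be this matrix applied to $c$, and take $q_S(x)=(w^S)^\top\Var(\bpsi^S)^{-1}x^S$. This family is feasible in \eqref{eq:large} and has value $c^\top w$. For every $S\ni a$, the regression of $q_S$ on $\psi^a$ is linear with slope $w^a/\sigma^2$, so the criterion of Corollary~\ref{c:large} holds.

Since $D-\varrho W\succeq\varrho(D-W)$, the efficient variance for $\psi^{*a}-\psi^{*b}$ is at most $\sigma^2(1-\varrho^2)/\varrho$ times the effective resistance between $a$ and $b$. The electrical network of \citet{Rucker} thus reappears in the causal problem. In a connected network, the efficient variance tends to zero as $\varrho\to1$. For an indirect comparison, the arm-level variance stays at $\sigma^2(1/p_a+1/p_b)$. When $\pi_{\{0,1\}}=\pi_{\{0,2\}}=1/2$, the ratio of the two variances for $\psi^{*1}-\psi^{*2}$ is exactly $1-\varrho^2$.

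\paragraph{Nonlinear dependence.} In this last network, let $\psi^0$ be uniform and $\psi^1=\psi^2=4\psi^0(1-\psi^0)$. The two arms of each trial are uncorrelated, so no linear family improves on the arm-level variance $16/45$ for $\psi^{*1}-\psi^{*2}$. The efficient variance is zero, as one sees by subtracting $4x^0(1-x^0)$ from each active arm.

\paragraph{Small trials.} Consider one treatment and two trial sizes, both at least $2$ and of positive frequency. For a trial of size $s$,
\[
\Var(Y/s)=\Var(\psi)+\frac{\E[\psi(1-\psi)]}s,\qquad
\Cov(Y/s,U_sx^2)=\Cov(\psi,\psi^2)+\frac{2\E[\psi^2(1-\psi)]}s,
\]
where superscripts now denote powers. Inverse-variance weighting can be optimal in \eqref{eq:bound} only if the ratio of these quantities is the same for both sizes. Otherwise, moving a multiple of $x^2$ from one size to the other lowers the variance. The ratios differ when $\psi$ is uniform on $\{0,1/2\}$. Inverse-variance weighting is therefore inefficient in general, even with the true variances.

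\section{Conclusion}

The treatment network is not needed to identify the causal target, but it determines how precisely the target can be estimated. One unbiased estimator reaches the best local precision for trials of any size. It does so uniformly over between-study laws exactly as far as this can be guaranteed for any estimator.

The results are asymptotic and concern a fixed number of treatments. Our remainder bounds decay slowly, and we have not evaluated the estimator numerically. The threshold is a worst case over designs, and particular networks may allow larger trials. Under arm-wise ignorability alone, we prove an improvement at each fixed law but do not claim optimality.

\appendix
\section{Proofs}

By homogeneity we take $\|c\|_2=1$. Unless stated otherwise, $C$ denotes constants that depend only on $N$, $r$ and $p$. We write $b_{s,x}$ for the mass function of $\Bin(s,x)$, and $V_G(g)=K^{-1}\sum_{k\in I}\Var_{Q_{\bs_k}G}(g_k)$. For a family $f=(f_k)$ of real functions of counts, set
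\[
\beta_f(x)=\frac1K\sum_kBf_k(x)-c^\top x,\qquad v_f(x)=\frac1K\sum_kB(f_k^2)(x),
\]
where $B$ is taken at the size on which $f_k$ is defined. We call $f$ \emph{unbiased} if $\beta_f=0$, and write $\osc\beta=\max\beta-\min\beta$ over $[0,1]^\cA$. The arm-level estimator shows that $R_K(\mathcal G)\le C$ for every $\mathcal G$.

\subsection{Proof of Proposition~\ref{p:valid}}\label{app:valid}

\paragraph{The pilot.} Let $\Delta=K^{-1}\sum_\bs K_\bs\|\hat Q_\bs-Q_\bs G\|_1$. We first show that $\E\Delta\le C\gamma$.

Consider an arm of size $s\ge1$ and a bin $\{i,\dots,j\}$. Both $\sqrt j-\sqrt i$ and $\sqrt{s-i}-\sqrt{s-j}$ are less than $\gamma$. Hence, for $i<y\le j$,
\[
j-i\le3\gamma\sqrt{y\wedge(s+1-y)}\le5\gamma\sqrt{y(s+1-y)/(s+1)}.
\]
Replacing $b_{s,x}$ by its average on this bin changes it in $\ell^1$ by at most $(j-i)\sum_{i<y\le j}|b_{s,x}(y)-b_{s,x}(y-1)|$. For $0<x<1$,
\[
b_{s,x}(y)-b_{s,x}(y-1)=b_{s+1,x}(y)\,\frac{(s+1)x-y}{(s+1)x(1-x)}.
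\]
Under $b_{s+1,x}$, the mean of $y(s+1-y)/(s+1)$ is $sx(1-x)$ and the variance of $y$ is $(s+1)x(1-x)$. By Cauchy--Schwarz, averaging on all bins changes $b_{s,x}$ by at most $5\gamma$. This extends to $x\in\{0,1\}$ by continuity. Taking products and mixtures, averaging on bins changes $Q_\bs G$ by at most $5r\gamma$.

If $D_\bs$ is the number of bins, the usual bound for multinomial frequencies now gives
\[
\E\|\hat Q_\bs-Q_\bs G\|_1\le5r\gamma+2\sqrt{D_\bs/(\gamma K_\bs)},
\]
which is trivial when $\gamma K_\bs<1$. An arm of size $s$ has at most $C\sqrt s/\gamma$ bins, and the sum of $\sqrt s$ over the allowed sizes is at most $C\sqrt L/\gamma$. Thus $\sum_\bs D_\bs\le CL^{r/2}\gamma^{-2r}=CK\gamma^3$. Cauchy--Schwarz yields $\E\Delta\le C\gamma$.

\paragraph{The size of $\hat g$.} The family $g_k^a(z)=Kz^a/(s_k^a|\cK^a\cap I|)$ for $k\in\cK^a$, and $g_k^a=0$ otherwise, is feasible in \eqref{eq:prog}. We call it $g^\circ$. Its norm is at most $2/p$. Every feasible family has norm at least $1$, as one sees at $x=\one_\cA$. So a minimizer exists, and $\lambda\log\|\hat g\|\le C$. This gives the deterministic bound $\|\hat g\|\le e^{C/\lambda}=\gamma^{-o(1)}$. Since $\|\hat V(g)-V_G(g)\|\le C\|g\|^2\Delta$ for every $g$,
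\begin{equation}\label{eq:varest}
\E\|\hat V(\hat g)-V_G(\hat g)\|\le\gamma^{1-o(1)}.
\end{equation}

\paragraph{An oracle inequality.} Let $f=(f_k)_{k\in I}$ be an unbiased family on the thinned counts, and put $u=c^\top\hat g-f$. Adding $tu$ to the coordinate $\hat g^a$ preserves the constraint and raises the penalty by at most $\lambda|t|\,\|u\|/\|\hat g\|$. Write $\hat V(\cdot,\cdot)$ for the bilinear form of $\hat V$. Letting $t\to0$ from both sides gives
\[
2|\hat V(\hat g^a,u)|\le\lambda\|u\|/\|\hat g\|\le C\lambda(1+\|f\|).
\]
Also $\hat V(f)\ge c^\top\hat V(\hat g)c-2\hat V(c^\top\hat g,u)$. Therefore
\begin{equation}\label{eq:oracle}
c^\top V_G(\hat g)c\le V_G(f)+(1+\|f\|)^2\rho_K,\qquad\rho_K=C(\lambda+\|\hat g\|^2\Delta),
\end{equation}
and $\E\rho_K\to0$ uniformly over designs and laws.

\paragraph{Conclusion.} Given the pilot, the constraint implies that $\sqrt K(\tilde\bpsi-\bpsi^*)$ is a sum of independent centered vectors. They are bounded by $C\|\hat g\|/\sqrt K$ and have total covariance $V_G(\hat g)$. Hence $\tilde\bpsi$ is unbiased and $K\Var(\tilde\bpsi)=\E V_G(\hat g)$.

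For (i), apply \eqref{eq:oracle} to $f=c^\top g^\circ$. At most $\gamma K$ trials are set aside, the weights $K/|\cK^a\cap I|$ are within $C\gamma$ of $K/|\cK^a|$, and $0\le1/s_k^a-1/n_k^a\le\gamma+1/L$. The law of total variance gives $V_G(f)\le K\Var(c^\top\hat\bpsi)+C(\gamma+1/L)$.

For (ii), it suffices by uniform approximation to treat $\phi$ with three bounded derivatives. Lindeberg's replacement argument, given the pilot, compares the sum with $\cN(0,V_G(\hat g))$. The error is $O(\|\hat g\|^3/\sqrt K)$, which vanishes because $1/K\le\gamma^5$. We conclude by \eqref{eq:varest} and the operator-norm bound $\|V^{1/2}-\tilde\Sigma^{1/2}\|\le\|V-\tilde\Sigma\|^{1/2}$.

For (iii), let $\sigma^2=c^\top V_G(\hat g)c$. By \eqref{eq:varest}, $c^\top\tilde\Sigma c\ge\max(\sigma^2,\sqrt\gamma)$ with probability tending to one. Condition on such a pilot. If $\sigma^2\le\gamma$, Chebyshev's inequality bounds the non-coverage by $O(\sqrt\gamma)$. Otherwise the Berry--Esseen theorem bounds it by $\alpha+C\|\hat g\|/\sqrt{K\gamma}=\alpha+o(1)$. \qed

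\subsection{Proof of Proposition~\ref{p:eff}}\label{app:eff}

The next lemma adapts the duality argument of \citet{PW}. Contamination provides a path of laws long enough for the van Trees inequality to give the exact constant.

\begin{lem}\label{l:dual}
For any design, any law $F$ and any $\zeta\in(0,1/2)$, there is a family $f=(f_k)_{k\in[K]}$ of functions of the counts $Y_k$ such that
\[
(1-2\zeta)\int v_f\,dF+\zeta\max v_f+2K^{1/4}\osc\beta_f\le R_K\big(\{G':G'\ge(1-2\zeta)F\}\big)+\frac{40}{\zeta^2\sqrt K}.
\]
\end{lem}

\begin{proof}
For laws $F_0,F_1,F_2$, put $\bar F=(1-2\zeta)F+\zeta F_0$ and $h=K^{1/4}(F_1-F_2)$. The left side is the maximum over these laws of $\int v_f\,d\bar F-2\int\beta_f\,dh$. This expression is convex and continuous in $f$. It is affine and continuous in $(F_0,F_1,F_2)$, which ranges over a weakly compact convex set. Under these conditions, the minimax theorem of \citet{Sion} allows us to exchange the infimum over $f$ and the maximum. Minimizing over each value $f_k(y)$, we find that the infimum of the left side equals $2\theta-\chi$ for some triple, where
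\[
\theta=\int c^\top x\,dh(x),\qquad\chi=\frac1K\sum_k\sum_y\frac{(Q_{\bn_k}h)(y)^2}{(Q_{\bn_k}\bar F)(y)},
\]
with $0/0=0$. The infimum is nonnegative, so $\chi$ is finite.

For $|t|\le t_0=\zeta K^{-1/4}/2$, the measure $G_t=\bar F+\zeta(F_1+F_2)/2+th$ is a law, and $G_t\ge\bar F\ge(1-2\zeta)F$. Along this path the target has derivative $\theta$, and the Fisher information of the data is at most $K\chi$. The van Trees inequality \citep{GL} bounds the Bayes risk below by $\theta^2$ divided by the sum of the mean Fisher information and the information of the prior. The prior $t_0^{-1}\cos^2(\pi t/(2t_0))$ has information $\pi^2/t_0^2$. With $\chi'=\chi+4\pi^2/(\zeta^2\sqrt K)$, we get $R_K\ge\theta^2/\chi'\ge2\theta-\chi'$. The lemma follows since $4\pi^2<40$.
\end{proof}

\paragraph{Upper bound.} Fix $\ell$ and a minimizer $(q_\bs)$ in \eqref{eq:bound}. For large $K$ we have $\bs_k\ge\bn_k\wedge\ell$ for all $k$. Let $I_\bs=\{k\in I:\bn_k\wedge\ell=\bs\}$, so that $|I_\bs|/K\to\nu_\ell(\bs)$. For $k\in I_\bs$, set $f_k=(K\nu_\ell(\bs)/|I_\bs|)\,U_{\bs_k}q_\bs$. This family is unbiased and bounded uniformly in $K$. Uniformly in $G'$,
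\[
V_{G'}(f)\le\sum_\bs\nu_\ell(\bs)\Var_{G'}(U_\bs q_\bs)+o(1).
\]
The sum is weakly continuous in $G'$ and equals $c^\top\Sigma_\ell c$ at $G$. Apply \eqref{eq:oracle}, and let $K\to\infty$, $\delta'\to0$ and $\ell\to\infty$ in this order. The right side of the display in the proposition is then at most $c^\top\Sigma^*c$. The bound on $\tilde\Sigma$ follows in the same way, using \eqref{eq:varest}.

\paragraph{Lower bound for capped trials.} Fix $\ell$ and $\zeta$. Let $\mathcal G=\{G':G'\ge(1-2\zeta)G\}$, and let $R_K^\ell$ be the minimax risk for the design $(\bn_k\wedge\ell)_k$. We claim that
\begin{equation}\label{eq:capped}
\liminf_KR_K^\ell(\mathcal G)\ge(1-2\zeta)\,c^\top\Sigma_\ell c.
\end{equation}
Work along a subsequence that realizes the lower limit, and apply Lemma~\ref{l:dual} to this design with $F=G$. Averaging $f_k$ over trials of equal size preserves $\beta_f$ and does not increase $v_f$. So we may write $f_k=f_\bs$ for trials of size $\bs$.

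If $w_\bs$ is the frequency of size $\bs$, then $w_\bs B_\bs(f_\bs^2)\le C/\zeta$ on the cube for large $K$. When $\nu_\ell(\bs)=0$, this gives $w_\bs|B_\bs f_\bs|\le\sqrt{Cw_\bs/\zeta}\to0$. When $\nu_\ell(\bs)>0$, it shows that $f_\bs$ is bounded, and we pass to a subsequence along which $f_\bs$ converges. Since $\osc\beta_f\to0$, the limits of the polynomials $B_\bs f_\bs$ are feasible in \eqref{eq:bound} after a constant is subtracted. Second moments dominate variances, so \eqref{eq:capped} follows.

\paragraph{Removing the cap.} We discretize the law, in the spirit of \citet{Chamberlain}. For a law $G'$, let $G'_\ell$ be the law of the observed risks in a trial of size $\ell\one_\cA$. It has the same mean as $G'$.

An arm of size $n_k^a$ under $G'_\ell$ consists of $n_k^a$ draws with replacement from $\ell$ patients generated under $G'$. At most $n_k^a\wedge\ell$ distinct patients are drawn. By drawing the indices first, we can simulate the full data under $G'_\ell$ from the capped data under $G'$, without knowing $G'$. Hence
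\[
R_K(\{G'_\ell:G'\in\mathcal G\})\ge R_K^\ell(\mathcal G).
\]
For $G'\in\mathcal G$ we have $W_1(G'_\ell,G)\le C(\zeta+\ell^{-1/2})$, which is at most $\delta$ for small $\zeta$ and large $\ell$. Now use \eqref{eq:capped} and $\Sigma_\ell\succeq\Sigma^*$, and let $\zeta\to0$. This proves the lower bound. Applied to the unbiased estimator $c^\top\tilde\bpsi$, it also turns the upper bound into an equality. \qed

\subsection{Proof of Corollary~\ref{c:large}}\label{app:large}

For fixed $\ell$, the probability that $\bn_k\wedge\ell\ne\ell\one_{S_k}$ tends to zero uniformly in $k$. So the design converges in probability, with $\nu_\ell(\ell\one_S)=\pi_S$. Passing to almost surely convergent subsequences, we may condition on the design and on the sets $S_k$. Assumption~\ref{a:cov} then holds eventually, with $p=\min_ap_a/2$. For a polynomial $q$ in $x^S$, the statistic $U_{\ell\one_S}q$ is a bounded U-statistic, and its variance decreases to $\Var_G(q(\bpsi))$ as $\ell\to\infty$. This proves \eqref{eq:large}.

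The upper bound in Appendix~\ref{app:eff} gives $c^\top V_G(\hat g)c\le c^\top\Sigma^*c+o_P(1)$. Conversely, the polynomials
\[
q_S=\frac1{K\pi_S}\sum_{k\in I:\,S_k=S}B_{\bs_k}(c^\top\hat g_k)
\]
are feasible in \eqref{eq:large}. By the Cauchy--Schwarz and Jensen inequalities,
\[
c^\top\Sigma^*c\le\max_{S\in\cS}\frac{|\{k:S_k=S\}|}{K\pi_S}\;c^\top V_G(\hat g)c,
\]
and the maximum tends to one. With \eqref{eq:varest}, this shows that $\tilde\Sigma\to\Sigma^*$. Proposition~\ref{p:valid}(ii) gives the limit law.

The family $q_S=\sum_{a\in S}c_ax^a/p_a$ is feasible and has value $c^\top\Sigma c$, so $\Sigma^*\preceq\Sigma$. Finally, compare two feasible families monomial by monomial. Their difference is a linear combination of exchanges, each of which adds $q/\pi_S$ to $q_S$ and subtracts $q/\pi_{S'}$ from $q_{S'}$ for some monomial $q$ in $x^{S\cap S'}$. By convexity, a family is optimal exactly when $\Cov_G(q_S-q_{S'},q)=0$ for all such $S,S',q$. Polynomials are dense in $L^2$ of any law on a cube, which gives the stated criterion. The last claim is the case $q_S=\one\{a\in S\}x^a/p_a$. \qed

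\subsection{Proof of Proposition~\ref{p:arm}}\label{app:arm}

(i) Take two treatments, a deterministic $P$, equally likely trials, and $n=Km$ with $m=\lfloor\sqrt{\log K}\rfloor$. Let $(e^1,\mu(1,\cdot))$ equal $(1/4,1)$ or $(3/4,0)$ with equal probabilities. The assumptions hold and $n\eta_K\to\infty$. Given the types of the trials, the events $\{n_k^1=0\}$ are negatively correlated and have probabilities $(1-e_k^1/K)^n\sim\exp(-me_k^1)$. The estimator $\hat\psi^1$ is the proportion of trials of the first type in $\cK^1$. By Chebyshev's inequality,
\[
\hat\psi^1-\psi^{*1}=-(1/4+o(1))\exp(-m/4)+O_P(K^{-1/2}).
\]
Since $\sqrt K\exp(-m/4)\to\infty$, \eqref{eq:old} fails.

(ii) By Chernoff's bound and a union bound, with probability tending to one every arm $a\in S_k$ has at least $\varepsilon n\eta_K/2$ patients. On this event, $\hat\psi^a$ is the average of $\psi_k^a$ over $\{k:a\in S_k\}$ plus a conditionally centered error of variance $O_P(1/(Kn\eta_K))$. The i.i.d.\ limit theorems then give \eqref{eq:old} and the consistency of $\hat\Sigma$.

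Represent the outcomes of each arm as the first terms of an infinite $\Ber(\psi_k^a)$ sequence. On the same event, the thinned data coincide with an i.i.d.\ sample $(S_k,Z_k)$ in which $Z_k$ has law $Q_{s\one_S}G_S$ given $S_k=S$. Here $G_S$ is the law of $\bpsi_k$ given $S_k=S$. The check involves $O(L^r)=o(K^2)$ averages of variables in $[0,1]$. By Hoeffding's inequality, with probability tending to one they all lie within $K^{-1/4}/2$ of the corresponding moments of the $G_S$. There are two cases.

Suppose that some $G_S$ and $G_{S'}$ have different marginals on $S\cap S'$. Then one fixed moment differs, and the check fails with probability tending to one. The claim holds with $\Sigma^\dagger=\Sigma$.

Otherwise the check succeeds with probability tending to one. Each monomial then has the same mean under all $G_S$ for which $S$ contains its variables. By Assumption~\ref{a:arm}, the common mean of $x^a$ is $\psi^{*a}$. The constraint in \eqref{eq:prog} holds monomial by monomial, so $\tilde\bpsi$, computed on the i.i.d.\ sample, is unbiased given the pilot and the sets $S_k$. Apart from unbiasedness, the proofs of \eqref{eq:varest}, \eqref{eq:oracle}, Proposition~\ref{p:valid}(ii) and the limits in Corollary~\ref{c:large} use only that trials with the same treatment set share a law. They therefore give the claim, with $\Sigma^\dagger$ defined by \eqref{eq:large} after replacing $\Var_G(q_S)$ by $\Var_{G_S}(q_S)$. The arm-level family still has value $c^\top\Sigma c$, so $\Sigma^\dagger\preceq\Sigma$.

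(iii) If $S_k$ is independent of $\bpsi_k$, then $G_S=G$ for all $S$. In general, Assumption~\ref{a:arm} gives $\sum_S\{\Pi(S_k=S\mid\bpsi_k)-\pi_S\}(1,\one_S)=0$. Linear independence forces every coefficient to vanish. \qed

\subsection{Proof of Proposition~\ref{p:unif}(i)}\label{app:pos}

We will turn the family of Lemma~\ref{l:dual} into a bounded and exactly unbiased one. This requires two lemmas. The first gives a smoothing of the risks that can be carried out on the counts, at every trial size. It combines a Jackson kernel with the rotation of spin coherent states \citep{Arecchi}.

\begin{lem}\label{l:smooth}
For each integer $J\ge1$, there are a Markov kernel $\Lambda$ on $[0,1]$ and a number $0\le\bar u\le C/J^2$ with the following properties.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\Lambda$ maps every polynomial to one of degree at most $J$, and maps $x$ to $\bar u+(1-2\bar u)x$.
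\item For each $s$, there is a Markov kernel $\Gamma_s$ on $\{0,\dots,s\}$ such that $B_s\Gamma_s=\Lambda B_s$.
\item $\int\TV(b_{s,x},b_{s,x'})\,\Lambda(x,dx')\le\sqrt{s\bar u}$ for all $s$ and $x$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $M=\lfloor J/3\rfloor+1$. Draw $u=\sin^2\vartheta$, with $\vartheta\in[0,\pi/2]$, from the density on $[0,1]$ proportional to $(\sin M\vartheta/\sin\vartheta)^6$. This function is a polynomial in $u$ of degree $3(M-1)\le J$. It is at most $\min(M^6,u^{-3})$, and at least $(2M/\pi)^6$ when $u\le M^{-2}$. Hence $\bar u=\E u\le C/J^2$.

Draw an independent uniform angle $\varphi$. Let $w=(\sqrt{1-x},e^{i\varphi}\sqrt x)\in\mathbb C^2$, let $O$ be the plane rotation by $\vartheta$, and put $x'=|(Ow)_2|^2$. We define $\Lambda(x,\cdot)$ as the law of $x'$. Expanding the square gives
\[
1-2x'=(1-2x)(1-2u)-4\sqrt{x(1-x)u(1-u)}\cos\varphi.
\]
The product formula for the Legendre polynomials $\mathsf P_j$ reads $\E_\varphi\mathsf P_j(1-2x')=\mathsf P_j(1-2x)\mathsf P_j(1-2u)$. By orthogonality, $\E\,\mathsf P_j(1-2u)=0$ for $j>J$. Together with the case $j=1$, this proves (a).

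In the standard orthonormal basis of symmetric tensors, $w^{\otimes s}$ has coordinates $e^{iy\varphi}b_{s,x}(y)^{1/2}$, $0\le y\le s$. The map $O^{\otimes s}$ acts on these tensors by an orthogonal matrix $H$ that depends only on $s$ and $\vartheta$. Parseval's identity gives
\[
\E_\varphi\,b_{s,x'}(y')=\E_\varphi\Big|\sum_yH_{y'y}\,e^{iy\varphi}b_{s,x}(y)^{1/2}\Big|^2=\sum_yH_{y'y}^2\,b_{s,x}(y).
\]
So (b) holds with $\Gamma_s(y,y')=\E_u[H_{y'y}^2]$.

The Hellinger affinity of $\Ber(x)$ and $\Ber(x')$ is at least $\operatorname{Re}\langle w,Ow\rangle=\cos\vartheta$. Thus $\TV(b_{s,x},b_{s,x'})\le\sqrt{1-(1-u)^s}\le\sqrt{su}$, which gives (c).
\end{proof}

The second lemma shows that polynomials of degree $O(\sqrt s)$ have bounded unbiased estimators. \citet{Vinayak} prove a related bound with an extra factor that grows with $s$, which we cannot afford. The estimate of symmetric polynomials used below is standard; see \citet{HNW} for sharper forms.

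\begin{lem}\label{l:deconv}
Let $1\le J\le s$. If $q$ has degree at most $J$ and $|q|\le1$ on $[0,1]$, then
\[
\max_y|U_sq(y)|\le1+\sum_{j\ge1}\Big(\frac{e^3J^2}{sj}\Big)^{j/2}.
\]
\end{lem}

\begin{proof}
For $y\in\{0,s\}$ we have $U_sq(y)=q(y/s)$. Otherwise, put $x=y/s$ and $\sigma^2=x(1-x)$, and write $q(z)=\sum_ja_j(z-x)^j$. Bernstein's inequality \citep[Chapter~4]{DVL} states that $|q(z)|\le e^{J|t|}$ when $2z-1=\cos(\alpha+it)$ with $\alpha,t$ real. We also have
\[
4|z-x|^2=\big(\cos\alpha-(2x-1)\cosh t\big)^2+4\sigma^2\sinh^2t\ge4\sigma^2t^2.
\]
Hence $|q(z)|\le e^{J|z-x|/\sigma}$. Cauchy's estimate on the circle of radius $j\sigma/J$ gives $|a_j|\le(eJ/(j\sigma))^j$ for $j\ge1$.

Take $\xi_1,\dots,\xi_s\in\{0,1\}$ with sum $y$, and let $E_j$ be the coefficient of $z^j$ in $\prod_i(1+z(\xi_i-x))$. For any fixed $x$, the unbiased estimator of $(\psi-x)^j$ is $E_j/\binom sj$. Thus $U_sq(y)=\sum_ja_jE_j/\binom sj$. With our choice of $x$, $\sum_i(\xi_i-x)=0$ and $\sum_i(\xi_i-x)^2=s\sigma^2$. Since $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$, the product has modulus at most $\exp(s\sigma^2|z|^2/2)$. Cauchy's estimate gives $|E_j|\le(es\sigma^2/j)^{j/2}$. We conclude with $\binom sj\ge(s/j)^j$.
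\end{proof}

We use both lemmas in several variables, by applying them to one coordinate at a time.

Fix $\delta>0$ and any sequence of laws $G=G_K$, and let $R=R_K(\cT_\delta(G))$. It suffices to show that every subsequence has a further subsequence along which $K\Var_G(c^\top\tilde\bpsi)\le R+o(1)$. We may therefore assume that $m$ is constant or tends to infinity.

If $m$ is constant, we may also assume that the design converges and that $G_K$ converges weakly to a law $G_\infty$. For small $\delta'$ and large $K$, we have $\cW_{\delta'}(G_\infty)\subset\cT_\delta(G_K)$. The claim follows from Proposition~\ref{p:eff} at $G_\infty$.

Now let $m\to\infty$. We may assume that the frequency of each treatment set $\cA_k$ converges. Call a set \emph{frequent} if its limit is positive. By Assumption~\ref{a:cov}, each treatment belongs to a frequent set. Below, $C'$ may depend on $\delta$, $\kappa$ and the limiting frequencies, but not on $K$, $\zeta$ or $M$.

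\paragraph{Step 1: duality.} Take $J=\lceil C\sqrt m/\delta\rceil$ in Lemma~\ref{l:smooth}, and let $F=G\Lambda$. For a large enough $C$, part (c) gives $F\in\cT_{\delta/2}(G)$. Fix $0<\zeta<\min(\delta,1)/4$. Every law $G'\ge(1-2\zeta)F$ then lies in $\cT_\delta(G)$. Lemma~\ref{l:dual} provides a family $f^0$ such that, for large $K$,
\[
\int v_{f^0}\,dF\le\frac R{1-2\zeta}+o(1),\qquad\max v_{f^0}\le\frac C\zeta,\qquad\osc\beta_{f^0}=o(1).
\]

\paragraph{Step 2: clipping.} Fix $M\ge1$ and clip each $f_k^0$ to $[-M,M]$. This changes it by at most $(f_k^0)^2/M$. The resulting family $f^1$ satisfies
\begin{equation}\label{eq:two}
\int v_{f^1}\,dF\le\frac R{1-2\zeta}+o(1),\qquad\osc\beta_{f^1}\le\frac C{\zeta M}+o(1).
\end{equation}

\paragraph{Step 3: passing to thinned counts.} We use a simple case of sample amplification \citep{Axelrod}. Consider an arm of size $s'$ thinned to size $s$. Since $L\ge m$, we have $s'\le(1+\gamma)s$. Complete its count $Z\sim b_{s,x}$ by adding a $\Bin(s'-s,Z/s)$ variable. By Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$ for Bernoulli laws, the total variation distance from the result to $b_{s',x}$ is at most
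\[
\Big(\frac{(s'-s)\,\E[(Z/s-x)^2]}{2x(1-x)}\Big)^{1/2}\le\sqrt\gamma.
\]
The distance is zero when $x\in\{0,1\}$.

If $k\in I$ and $\cA_k$ is frequent, let $f_k^2(Z_k)$ be the conditional mean of $f_k^1$ at the completed counts. For the $o(K)$ other trials, set $f_k^2=0$. Since $\|f^1\|\le M$, Jensen's inequality shows that \eqref{eq:two} also holds for $f^2$.

\paragraph{Step 4: smoothing.} Put $f_k^3=\Gamma_{\bs_k}f_k^2/(1-2\bar u)$, and note that $\bar u\to0$. By Lemma~\ref{l:smooth} and Jensen's inequality,
\[
v_{f^3}\le\frac{\Lambda v_{f^2}}{(1-2\bar u)^2},\qquad\beta_{f^3}=\frac{\Lambda\beta_{f^2}}{1-2\bar u}+\text{constant}.
\]
So $f^3$ satisfies \eqref{eq:two} with $G$ in place of $F$, and $\|f^3\|\le2M$ for large $K$. Its bias $\beta=\beta_{f^3}$ has degree at most $J$ in each variable. The variables of each monomial of $\beta$ lie in a single frequent set.

\paragraph{Step 5: removing the bias.} For nonempty $T\subset\cA$, let $\beta^T$ be the sum of the terms of $\beta$ whose set of variables is exactly $T$. Then
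\[
\beta^T(x)=\sum_{T'\subset T}(-1)^{|T\setminus T'|}\beta(x^{T'},0),\qquad\text{so that}\qquad\max|\beta^T|\le2^{|T|}\osc\beta.
\]
If $\beta^T\ne0$, then $T$ lies in a frequent set. Because the design has scale $m$, there is a set $I_T\subset I$ of at least $K/C'$ trials with $s_k^a\ge m/(2\kappa)$ for all $a\in T$. For these arms and large $K$, we have $J\le s_k^a$ and $J^2/s_k^a\le C'$. Lemma~\ref{l:deconv} gives $\max|U_{\bs_k}\beta^T|\le C'\osc\beta$. For $k\in I$, define
\[
f_k=f_k^3-\frac K{|I|}\beta(0)-\sum_{T:\,k\in I_T}\frac K{|I_T|}U_{\bs_k}\beta^T.
\]
This family is unbiased, deterministic and bounded uniformly in $K$. Constants do not affect variances, so
\[
V_G(f)^{1/2}\le\Big(\frac R{1-2\zeta}\Big)^{1/2}+\frac{C'}{\zeta M}+o(1).
\]
Apply \eqref{eq:oracle} and take expectations. Since $R\le C$, letting $K\to\infty$, then $M\to\infty$, then $\zeta\to0$ proves the claim. \qed

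\subsection{Proof of Proposition~\ref{p:unif}(ii)}\label{app:neg}

We work along a subsequence on which $m^{r/2}\ge c_0K$ for some $c_0>0$. Here $C$ depends only on $r$ and $c_0$. Let $A$ be a large constant, and set
\[
\kappa=A^{4r+4},\qquad\rho=A^{-(2r+1)(r+1)},\qquad m'=\lceil m/\kappa\rceil,\qquad h=A/\sqrt m,\qquad h'=\sqrt\kappa\,h.
\]

\paragraph{The design.} The treatments are $0,\dots,r$, and there are three types of trials:
\begin{itemize}[noitemsep]
\item type I: $\lceil K/256\rceil$ trials of $\{0,1\}$, with $m$ patients per arm;
\item type II: $\lceil\rho K\rceil$ trials of $\{1,\dots,r\}$, with $m$ patients per arm;
\item type III: all remaining trials, of $\{1,\dots,r\}$, with $m'$ patients per arm.
\end{itemize}
This design has scale $m$ and satisfies Assumption~\ref{a:cov}.

\paragraph{The laws.} Consider the grid of points $1/4+ih'$, $0\le i<2\lfloor1/(8h')\rfloor$. A \emph{cell} is an $r$-tuple of grid points. Group the cells into $D$ ordered pairs whose two members differ only in the last coordinate. For large $K$,
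\begin{equation}\label{eq:cells}
1+K/D\le C(A\sqrt\kappa)^r=C/(A\rho).
\end{equation}
For $\omega\in\{0,1\}^D$ and $0\le t<1/2$, define $G_{\omega,t}$ as follows. Draw a uniform pair $j$ and an independent label $\xi\sim\Ber(1/2+t)$. Let $(z^1,\dots,z^r)$ be member number $\xi+\omega_j\bmod2$ of pair $j$. Draw $W$ from $\Bin(r+1,1/2)$, conditioned to have the parity of $\xi$. Set
\[
\psi^0=\xi,\qquad\psi^1=z^1+Wh,\qquad\psi^a=z^a\quad(2\le a\le r).
\]
Then $\psi^{*0}=1/2+t$. We take $A$ large enough that $(r+1)h\le h'/4$.

\paragraph{The informed analyst.} Given a count $y$ from $m$ patients on treatment $1$, find the point $z+wh$ nearest to $y/m$, with $z$ in the grid and $w\in\{0,\dots,r+1\}$. Let $u\in\{0,1\}$ be the parity of $w$. Given counts from $m'$ patients on each of $1,\dots,r$, find the cell nearest to the observed risks. Let $v\in\{0,1\}$ be the label that $\omega$ assigns to it. By Hoeffding's inequality, under $G_{\omega,t}$ each of $u$ and $v$ differs from $\xi$ with probability at most $2re^{-A^2/8}$. Thinning the type II trials to compute $v$, consider
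\[
\operatorname*{average}_{\rm type\ I}\,(Y^0/m-u)+\operatorname*{average}_{\rm type\ II}\,(u-v)+\operatorname*{average}_{\rm type\ III}\,v.
\]
This estimator is unbiased for $\psi^{*0}$ under every law. Under a law in $\cT_\delta(G_{\omega,t})$, the terms of the first two averages lie in $[-1,1]$ and are nonzero with probability at most $4re^{-A^2/8}+\delta$. Hence
\begin{equation}\label{eq:informed}
R_K(\cT_\delta(G_{\omega,t}))\le\Big(256+\frac1\rho\Big)\big(4re^{-A^2/8}+\delta\big)+\frac{1+o(1)}{4(1-1/256-\rho)}\le\frac12
\end{equation}
for all $\omega$ and $t$, once $A$ is large, $\delta$ is small and $K$ is large.

\paragraph{Small trials rarely reveal their label.} Let $F_{z,\xi}$ be the law of the count of treatment $1$ in a type III trial, given $z^1=z$ and the label. Up to sign, $F_{z,0}-F_{z,1}$ is $2^{-r}$ times the difference of order $r+1$ and step $h$ of $x\mapsto b_{m',x}$ at $z$.

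For independent $\Ber(x)$ outcomes $y_1,\dots,y_{m'}$, the $i$-th derivative of the likelihood, divided by the likelihood, is $i!$ times the $i$-th elementary symmetric polynomial of the variables $(y_l-x)/(x(1-x))$. Its second moment is $(i!)^2\binom{m'}i(x(1-x))^{-i}$. Thus $\|\partial_x^{r+1}b_{m',x}\|_1\le C(m')^{(r+1)/2}$ on $[1/4,3/4]$, and
\[
\TV(F_{z,0},F_{z,1})\le C(h\sqrt{m'})^{r+1}\le\tau:=C\rho.
\]
For large $A$ we have $\tau<1$, and we can write $F_{z,\xi}=(1-\tau)F_z+\tau F'_{z,\xi}$ for some laws $F_z$ and $F'_{z,\xi}$.

The data can therefore be simulated, without knowing $(\omega,t)$, from the following observations. A type I trial reveals its pair and its label; the pair determines $z^1$ because $r\ge2$. A type II trial reveals its cell and its label. A type III trial reveals its cell, and also reveals its label if an independent coin of probability $\tau$ succeeds.

\paragraph{The lower bound.} Let $\mathbb P_t$ be the law of these observations when $\omega$ is uniform, and take $t=4/\sqrt K$. Condition on the pairs and the coins, whose law does not depend on $(\omega,t)$. Group the trials of types II and III by pair. The groups and the type I trials are then mutually independent. Call a group \emph{exposed} if one of its trials reveals its label.

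Each type I trial contributes at most $\mathrm{KL}(\Ber(1/2+t)\,\|\,\Ber(1/2))\le4t^2$ to $\mathrm{KL}(\mathbb P_t\|\mathbb P_0)$. The same holds for each trial in an exposed group, as one sees by revealing $\omega_j$ and all the labels of the group. By a union bound, the expected number of trials in exposed groups is at most $(\lceil\rho K\rceil+\tau K)(1+K/D)$.

In an unexposed group of $l$ trials, the member numbers have law $\frac12\Ber(1/2+t)^{\otimes l}+\frac12\Ber(1/2-t)^{\otimes l}$. Relative to $t=0$,
\[
1+\chi^2=\tfrac12(1+4t^2)^l+\tfrac12(1-4t^2)^l\le\cosh(4lt^2)\le\exp(8l^2t^4).
\]
Such a group contributes at most $8l^2t^4$, and the expected sum of $l^2$ over groups is at most $K(1+K/D)$. Adding the contributions and using \eqref{eq:cells},
\[
\mathrm{KL}(\mathbb P_t\|\mathbb P_0)\le\frac14+64(\rho+\tau)(1+K/D)+o(1)\le\frac14+\frac CA+o(1)\le\frac12
\]
for large $A$ and $K$. Pinsker's inequality gives $\TV(\mathbb P_t,\mathbb P_0)\le1/2$. The targets under the two mixtures differ by $t$. By Le Cam's two-point argument, every estimator $T_K$ satisfies
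\[
\max_{\omega,\ t'\in\{0,t\}}K\,\E_{G_{\omega,t'}}\big[(T_K-\psi^{*0})^2\big]\ge\frac{Kt^2}8\big(1-\TV(\mathbb P_t,\mathbb P_0)\big)\ge1.
\]
Comparing with \eqref{eq:informed} shows that $T_K$ is not uniformly efficient. \qed

\end{document}
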